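# Exact Robust Optimality of the CUSUM Algorithm in Non-Stationary Processes Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CUSUM algorithm is exactly robust optimal against non-stationary post-change laws when the uncertainty class is stochastically bounded by the density for which the algorithm is designed. It is shown that this sufficient condition cannot be improved to a necessary and sufficient condition that an algorithm can check. We fix two geometric laws, the CUSUM algorithm between them, and its false alarm rate, which may be arbitrarily small. Given a time-invariant uncertainty class spanned by a fixed number of rational mass functions, it is undecidable whether this algorithm solves the robust Lorden problem among randomized stopping rules. It is also undecidable whether the robust optimal delay equals the nominal one. Both statements hold for classes that are weakly stochastically bounded and for which the algorithm is exactly robust optimal against i.i.d. alternatives. In contrast, the corresponding saddle point property is decidable when the post-change data are i.i.d., and when the post-change density may depend on past observations.

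## 1. Introduction

In the basic problem of quickest change detection (QCD), independent observations switch from a density $f$ to a density $\bar g$ at an unknown time $\nu$. The formulation of Lorden (1971) asks for the smallest worst-case delay under a constraint on the mean time to a false alarm. Moustakides (1986) proved that the CUSUM algorithm of Page (1954) solves this problem exactly.

Hou et al. (2023) study a robust version in which the post-change density is unknown and varies with time. For a time-invariant uncertainty class $\mathcal P$, their model is

$$
X_n\sim\begin{cases} f, & n<\nu,\\ g_n, & n\ge \nu,\end{cases}\qquad g_n\in\mathcal P, \tag{1.1}
$$

where the sequence $\{g_n\}$ is arbitrary but does not depend on the data. The class is *stochastically bounded* by $\bar g\in\mathcal P$ if $\log(\bar g/f)$ is stochastically smallest under $\bar g$. In that case, their Corollary 4.1 shows that the CUSUM algorithm designed for $\bar g$ is exactly robust optimal.

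Stochastic boundedness is not necessary, and one would like to replace it by a condition that is. We prove that no checkable condition of this kind exists. Every sufficient condition that can be confirmed by a finite computation misses some class for which the CUSUM algorithm is exactly robust optimal.

The approach is to make the distribution of the CUSUM statistic carry out a computation. We construct densities that come in blocks. A sequence that breaks a block shortens the delay. A sequence that respects the blocks multiplies matrices encoding an instance of Post's correspondence problem, and it can lengthen the delay only by spelling out a solution.

Section 2 formulates the problem. Section 3 constructs the uncertainty class, and Section 4 proves the main theorem. Section 5 discusses the neighboring problems that are decidable.

### 1.1 Contributions and Relation to the Existing Literature

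Exact robust optimality under stochastic boundedness was established by Unnikrishnan, Veeravalli, and Meyn (2011) for i.i.d. data. It was extended to unknown transients by Molloy and Ford (2018), to periodic data by Oleyaeimotlagh et al. (2023), and to non-stationary least favorable laws by Hou et al. (2023). Later work on multiple streams (Hou, Bidkhori, and Banerjee 2024) and on experiment design (Lubenia and Banerjee 2026) uses conditions of the same type. Molloy and Ford (2017) obtain asymptotic optimality under *weak stochastic boundedness*, which for known $f$ reads

$$
\mathsf E_{X\sim g}\Big[\log\frac{\bar g(X)}{f(X)}\Big]\ge D(\bar g\,\|\,f),\qquad \forall g\in\mathcal P. \tag{1.2}
$$

All of these are sufficient conditions. To our knowledge, ours is the first result showing that they cannot be completed to an effective characterization of exact optimality.

The closest undecidability results concern probabilistic automata (Nasu and Honda 1969; Claus 1981; Blondel and Canterini 2003; see Rote 2024) and unobservable Markov decision processes (Madani, Hanks, and Condon 2003). A related result for non-rectangular robust Markov decision processes appears in arXiv:2612.22698. Those reductions design the transitions out of each state separately. That freedom is absent here, because the CUSUM statistic is a reflected random walk and one increment law determines the transitions out of every state. In addition, the delay must be compared with the nominal optimal delay, and not with a cut-point of our choosing. Lemmas 3.2 and 3.3 overcome these two difficulties.

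We borrow the following ideas:

- the matrix encoding of Post's problem (Paterson 1970; Claus 1981);
- hiding signed matrices in a positive matrix of rank one (Turakainen 1969);
- factorization into Toeplitz matrices (Ye and Lim 2016);
- the use of memoryless data to obtain a separable transition kernel (Polunchenko and Tartakovsky 2010).

Lemma 2.2 is a quantitative form of the argument of Moustakides (1986).

## 2. Robust Optimality in a Geometric Model

Let $\mathcal G$ be the set of all sequences $G=\{g_n\}$ in $\mathcal P$, and let $\bar G=(\bar g,\bar g,\dots)$. We write $G^{(n)}$ for $G$ with its first $n$ terms removed. The symbol $\mathsf E_\nu^G$ denotes expectation under (1.1), and $\mathsf P_\infty,\mathsf E_\infty$ refer to the case of no change.

Stopping rules may be randomized. Thus $\mathcal F_n$ is generated by $X_1,\dots,X_n$ and by $n$ independent uniform variables, which can be regarded as part of the observations. Put

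$$
\mathrm{WADD}^G(\tau)=\sup_{\nu}\operatorname{ess\,sup}\mathsf E^G_\nu[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}],\qquad \mathrm D_\alpha=\{\tau:\mathsf E_\infty[\tau]\ge1/\alpha\}.
$$

The robust problem is

$$
\inf_{\tau\in \mathrm D_\alpha}\ \sup_{G\in\mathcal G}\ \mathrm{WADD}^G(\tau). \tag{2.1}
$$

Fix an integer $h\ge100$ and set $b=(2^h-1)/(2^{h+1}-1)\in(1/3,1/2)$. On $x=0,1,2,\dots$, let

$$
f(x)=(1-2b)(2b)^x,\qquad \bar g(x)=(1-b)b^x .
$$

Then $\bar g(x)/f(x)=2^{h-x}$. With $Z_n=h-X_n$, we consider the CUSUM algorithm

$$
W_0=0,\qquad W_n=(W_{n-1}+Z_n)^+,\qquad \tau_c=\inf\{n:W_n\ge h\}.
$$

Put $\gamma=\mathsf E_\infty[\tau_c]$, $\alpha=1/\gamma$ and $d=\mathrm{WADD}^{\bar G}(\tau_c)$. Lorden's bound gives $\gamma\ge2^h$.

**Definition 2.1.** A class $\mathcal P$ is *finitely generated* if it is the convex hull of $\bar g$ and finitely many strictly positive rational mass functions that agree with $\bar g$ outside a given finite set.

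We study three properties of such a class:

- **(P1)** $\tau_c$ is exactly robust optimal, that is, it solves (2.1).
- **(P2)** The value of (2.1) is $d$.
- **(P3)** $\sup_{G\in\mathcal G}\mathrm{WADD}^G(\tau_c)=d$, that is, $(\tau_c,\bar G)$ is a saddle point.

We first express the delay through matrices. Signed measures on $\{0,\dots,h-1\}$ are row vectors, functions are column vectors, and $\delta_w$ is the unit mass at $w$. Let $T_g$ be the transition matrix of $W_n$ under $g$, killed at $\tau_c$, and write $\bar T=T_{\bar g}$.

Under $\bar g$, the probability of moving from $w$ into $[0,j]$ is $b^{h-j+w}$. Hence $\bar T=r\rho$ has rank one, where

$$
r(w)=b^{w+1},\qquad \rho(0)=b^{h-1},\qquad \rho(j)=(1-b)b^{h-1-j}\quad(j\ge1).
$$

Here $\rho([0,j])=b^{h-1-j}$, and $\theta:=\rho r\le hb^h\le1/4$. The mean time to an alarm under $\bar G$, as a function of the initial state, is

$$
u=\mathbf 1+\bar Tu=\mathbf 1+r/(1-\theta).
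$$

For a row vector $\mu$, put $\mu_n=\mu T_{g_1}\cdots T_{g_n}$ and define

$$
J(\mu,G)=\sum_{n\ge0}\mu_n\mathbf 1,\qquad \Delta(\mu,G)=J(\mu,G)-\mu u .
$$

Thus $J$ is the delay and $\Delta$ is its excess over the nominal delay. The series converges geometrically, because $X_n=0$ always raises an alarm. Since $\bar Tu=u-\mathbf 1$, telescoping gives

$$
\Delta(\mu,G)=\sum_{n\ge1}\mu_{n-1}(T_{g_n}-\bar T)u. \tag{2.2}
$$

The alarm time is pathwise largest from state $0$, and this state has positive probability at every time. Therefore

$$
\mathrm{WADD}^G(\tau_c)=\sup_{n\ge0}J(\delta_0,G^{(n)}),\qquad d=u(0)\le 5/3 .
$$

Property (P3) thus says that $\Delta(\delta_0,G)\le0$ for all $G\in\mathcal G$. It suffices to check sequences of generators, because a sequence of mixtures is an average of such sequences.

**Lemma 2.2.** *For a finitely generated class, (P2) and (P3) are equivalent, and they imply (P1). The same is true if $\mathcal G$ is replaced by the set of constant sequences.*

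*Proof.* The key step is to show that, for all sufficiently small $\varepsilon\ge0$,

$$
\tau\in \mathrm D_\alpha,\quad \mathrm{WADD}^{\bar G}(\tau)\le d+\varepsilon\quad\Longrightarrow\quad \mathsf P_\infty(\tau\ne\tau_c)\le\gamma\varepsilon. \tag{2.3}
$$

Taking $\varepsilon=0$ shows that no rule in $\mathrm D_\alpha$ has nominal delay below $d$. So (P3) implies (P1) and (P2).

If (P3) fails, then $\mathsf E_1^G[\tau_c\wedge n_0]>d$ for some $G$ and $n_0$. On $\mathcal F_{n_0}$, the law $\mathsf P_1^G$ has a bounded density with respect to $\mathsf P_\infty$. For a small $\varepsilon>0$, (2.3) then shows that every $\tau\in\mathrm D_\alpha$ has $\mathrm{WADD}^{\bar G}(\tau)>d+\varepsilon$ or $\mathsf E_1^G[\tau\wedge n_0]>d+\varepsilon$. Hence (P2) fails.

We now prove (2.3). Markov's inequality and the bound $\bar g/f\le2^h$ show that, under $\mathsf P_\infty$ and given any past, $\tau$ stops within $\lceil2(d+\varepsilon)\rceil$ further steps with probability bounded away from zero. So $\mathsf E_\infty[\tau]<\infty$.

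Let $\tilde W_0=-\infty$, $\tilde W_n=W_{n-1}+Z_n$ and $\iota(z)=(1-2^z)^+$. Then $2^{W_n}=\sum_{k=0}^n\iota(\tilde W_k)2^{Z_{k+1}+\dots+Z_n}$, and a change of measure gives

$$
\mathsf E_\infty\sum_{n=0}^{\tau-1}2^{W_n}=\sum_{k\ge0}\mathsf E_\infty\Big[\iota(\tilde W_k)\,\mathsf E^{\bar G}_{k+1}[(\tau-k)^+\mid\mathcal F_k]\Big]\le(d+\varepsilon)\,\mathsf E_\infty\sum_{n=0}^{\tau-1}\iota(\tilde W_n). \tag{2.4}
$$

The matrix $T_f$ also has rank one, so the mean time to a false alarm from state $w$ is $\Lambda(w)=1+(\gamma-1)(2b)^w$. Define

$$
\Phi(z)=\lambda\Lambda(z^+)-2^zu(z^+)\quad(z<h),\qquad \Phi(z)=0\quad(z\ge h),
$$

where $\lambda>0$ is chosen to make $\Phi(h-1)=1$. Since $2^wu(w)=2^w+(d-1)(2b)^w$ increases in $w$, the function $\Phi$ is bounded and nonincreasing. In particular, $\Phi\ge1$ below $h$. Put

$$
\Psi(z)=\lambda-2^{z^+}+d\,\iota(z)+\mathsf E_\infty[\Phi(z^++Z_1)] .
$$

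The one-step equations for $\Lambda$ and $u$, with a change of measure, give $\Psi(z)=\Phi(z)$ for $z<h$. For $z\ge h$, monotonicity of $\Phi$ gives $\Psi(z)\le\Psi(h-1)-2^{h-1}\le-1$. For $\varepsilon\le\lambda$, (2.4) and optional stopping now yield

$$
\begin{aligned}
(\lambda-\varepsilon)\gamma&\le\mathsf E_\infty\sum_{n=0}^{\tau-1}\big[\lambda-2^{W_n}+d\,\iota(\tilde W_n)\big]\\
&=\lambda\gamma-\mathsf E_\infty[\Phi(\tilde W_\tau)]+\mathsf E_\infty\sum_{n=0}^{\tau-1}(\Psi-\Phi)(\tilde W_n)\\
&\le\lambda\gamma-\mathsf P_\infty(\tau<\tau_c)-\mathsf P_\infty(\tau>\tau_c).
\end{aligned}
$$

This is (2.3). ∎

## 3. Construction of the Uncertainty Class

### 3.1 Post's Correspondence Problem

An instance of Post's correspondence problem (PCP) is a list of pairs of words. A solution is a nonempty sequence of indices for which the concatenation of the first words equals the concatenation of the second words. Solvability is undecidable for five pairs (Neary 2015).

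We may take the alphabet to be $\{1,2\}$ and read words as numerals in base $3$, which is an injective encoding. Appending pair $k$ changes the values $(U,V)$ of the two concatenations to $(U',V')$ by an affine map with integer coefficients. Hence there are $7\times7$ integer matrices $M_1,\dots,M_5$ such that, for every $x_0$,

$$
(x_0,1,U,V,U^2,UV,V^2)\,M_k=\big(1-(U'-V')^2,\,1,\,U',\,V',\,U'^2,\,U'V',\,V'^2\big).
$$

Number the coordinates $0,\dots,6$ and let $\mathbf q=(0,1,0,0,0,0,0)$. Then

$$
\text{the instance is solvable}\iff(\mathbf qM_{k_1}\cdots M_{k_j})_0>0\ \text{ for some } j\ge0 \text{ and } k_1,\dots,k_j. \tag{3.1}
$$

**Lemma 3.1.** *There is a constant $\ell$ such that every rational $7\times7$ matrix is a product of $\ell$ rational Toeplitz matrices. The factors can be computed.*

*Proof.* The cyclic shift $\Pi$ is Toeplitz, and $\Pi^{-1}=\Pi^6$. The identity with an arbitrary entry in one off-diagonal corner is also Toeplitz. Conjugating it by powers of $\Pi$ and taking commutators gives every elementary transvection.

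If the corner entry of $\Pi$ is replaced by $c$, the result is Toeplitz, and its product with $\Pi^{-1}$ is $\mathrm{diag}(1,\dots,1,c)$. Conjugates of these give all diagonal matrices. Gaussian elimination writes any matrix as a product of one diagonal matrix and a bounded number of transvections. We pad the product with identities. ∎

Put $M_0=0$ and factor $M_k=M_{k,1}\cdots M_{k,\ell}$ for $k=0,\dots,5$. Positive rescaling does not affect (3.1), so we assume that all factors have entries in $[-1,1]$. From now on,

$$
L=4\ell+4,\qquad H=3R+7,\qquad h=3H,\qquad y=9R=h-21,
$$

where $R\ge84L$ is any fixed integer. We will use a small rational parameter $\eta>0$. The constants in $O(\cdot)$ depend only on $h$ and $L$, and never on the instance, the sequence $G$ or the time. One value of $\eta$ therefore serves for all instances.

### 3.2 From Matrices to Densities

For $|z|<h$, let $E_z$ be the matrix that moves $w$ to $(w+z)^+$, with killing if $w+z\ge h$. These matrices are linearly independent, and $E_{1-h}=\mathbf 1\delta_0$. We call their linear combinations *kernels*. The matrix $\bar T$ is a kernel.

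Let $\zeta=\bar g(2h+1)/3$. Since $f$ decays geometrically, we can fix an integer $x^*>2h+1$ with

$$
12\gamma f(x^*)<\zeta/x^*. \tag{3.2}
$$

Given a rational kernel $K=\sum_zk_zE_z=O(\eta)$, modify $\bar g$ in two steps:

1. Add $k_z$ to the mass at $h-z$ for each $|z|<h$, and subtract $\sum_zk_z$ from the mass at $0$.
2. Move mass $\zeta$ from $2h+1$ to $2h$, and mass $\zeta/x^*$ from $2h+1$ to $x^*$.

For small $\eta$, the result $g$ is a strictly positive mass function. Every observation $x\ge2h$ resets the statistic to $0$, so the second step does not affect the transition matrix. That step lowers the mean by $\zeta(2h+1)/x^*$, while the first step changes the mean by $O(\eta)$. Consequently,

$$
T_g=\bar T+K,\qquad g(x^*)\ge\zeta/x^*,\qquad g\text{ satisfies the inequality in (1.2)}. \tag{3.3}
$$

We identify a row vector $\mu$ with the polynomial $\sum_j\mu(j)t^j$ modulo $t^h$. For $z\ge0$, the kernel $E_z$ is then multiplication by $t^z$, so polynomials also denote kernels. Two facts are used repeatedly. First, a row vector whose polynomial (of degree less than $h$) vanishes at $1$ and $b$ annihilates $\mathbf 1$, $r$ and $u$. Second, direct multiplication gives

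$$
(b-t)\rho\equiv b^h(1-t)\pmod{t^h}. \tag{3.4}
$$

### 3.3 Enforcing the Order of the Densities

The generators of $\mathcal P$ are indexed by *letters*. The idle letter $o$ stands for $\bar g$. The other letters are the pairs $(k,i)$ with $0\le k\le5$ and $1\le i\le L$. The word $(k,1)\cdots(k,L)$ is *block $k$*. Its last letter is called *closing*, and its other letters are called *inner*.

An ordered pair of letters is *legal* in two cases:

- it has the form $((k,i),(k,i+1))$;
- its first letter is idle or closing, and its second letter is idle or of the form $(k,1)$.

For kernels $S,S'$, write $\langle S,S'\rangle=\theta^{-1}\rho SS'u$.

**Lemma 3.2.** *There are rational kernels $S_e$ and rational numbers $\varphi(e),\psi(e)$, indexed by the letters, with $S_o=0$, $\varphi(o)=\psi(o)=0$, and the following properties. Write $\xi_e=\theta^{-1}\rho S_e$.*

*(a) If $e$ is inner, then $S_e$ is a combination of the $E_{3m}$ with $m\ge R+7$. Also, $\xi_e$ is supported in $[0,y)$ and annihilates $\mathbf 1$, $r$ and $u$.*

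*(b) If $e=(k,L)$, then $\xi_e=0$ and $\varphi(e)=0$. Also, $S_e-(L+k)E_{-y}$ is a combination of $\bar T$ and the $E_z$ with $z\ge21$.*

*(c) If $e\neq o$, then $\delta_0S_eu<0$.*

*(d) The penalty $p(e,e')=\varphi(e)+\psi(e')-\langle S_e,S_{e'}\rangle$ is zero for legal pairs and at least $1/2$ for all other pairs.*

*Proof.* We build the $S_e$ from three kinds of kernels.

*The kernel $N$.* With $\kappa=(1-b)b^{-h}$, let

$$
N=E_{-y}+\kappa\sum_{z=21}^{h-1}E_z-b^{-y}\theta^{-1}\bar T .
$$

Applied to $\rho$, the first term gives $b^{-y}\rho$ restricted to $[0,20]$, and the second gives $b^{-y}\rho$ restricted to $[21,h)$. Hence $\rho N=0$. For $0\le w\le y$,

$$
(Nu)(w)=u(0)+\kappa\sum_{j=w+21}^{h-1}u(j)-\frac{b^{w+1-y}}{\theta(1-\theta)}=-\kappa w+c'+c''b^w, \tag{3.5}
$$

with constants $c',c''$. Since $u\le2$ and $\theta\le hb^h$, the middle expression gives

$$
\delta_0Nu\le2hb^{-h}-b^{1-y-h}/h<0 .
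$$

The last inequality holds because $2^{y-1}>2h^2$.

*The kernel $Y$.* Let $Q=(b^3-t^3)^2$. By (3.4),

$$
\rho Q\equiv\omega:=b^h(1-t)(b-t)(b^2+bt+t^2)^2 .
$$

The polynomial $\omega$ has degree $6$, vanishes at $1$ and $b$, and has derivative $\omega'(1)>0$. Put

$$
Y=-\frac{\theta}{\kappa\,\omega'(1)}\,t^{6R}Q .
$$

Then (3.5) gives $\langle Y,N\rangle=1$. Since $Q(b)=0<Q(1)$, we also have $\delta_0Yu<0$.

*The kernels $P_m$.* For $R+7\le m\le2R-1$, let $P_m=t^{3m}(1-t^3)Q$. Then $\delta_0P_mu=0$. The vector $\rho P_m=t^{3m}(1-t^3)\omega$ has degree less than $y$, vanishes at $b$, and has a double zero at $1$. So (3.5) gives $\langle P_m,N\rangle=0$.

The products $P_mY=YP_m$ and $Y^2$ vanish modulo $t^h$. Moreover,

$$
\langle P_m,P_{m'}\rangle=\begin{cases}0,& m+m'\le H-7\ \text{ or }\ m+m'\ge H,\\ \beta:=\theta^{-1}b^{12}\rho E_{h-3}u>0,& m+m'=H-1.\end{cases}
$$

Indeed, $\rho P_mP_{m'}$ is $t^{3(m+m')}$ times a polynomial of degree $18$ that vanishes at $1$ and $b$. This gives the first case. In the second case, $P_mP_{m'}\equiv b^{12}t^{h-3}$.

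*Assembly.* Number the inner letters $j=1,\dots,6(L-1)$. To the $j$th letter $e$ assign $m_e=R+7j$ and $m'_e=H-1-m_e$. Since $R\ge84L$, these indices lie in $[R+7,2R-1]$. The sum of any two of them is at most $H-7$ or at least $H$, except for the sums $m_e+m_e'=H-1$.

Let $\Gamma$ be the symmetric matrix on inner letters with $\Gamma((k,i),(k,i+1))=2i$ for $i\le L-2$, and with zero entries for all non-adjacent pairs. Define $A$, $\varphi$ and $\psi$ at $(k,i)$ as follows.

| | $i=1$ | $2\le i\le L-2$ | $i=L-1$ | $i=L$ |
|---|---|---|---|---|
| $A$ | $1$ | $1$ | $L+k$ | $L+k$ |
| $\varphi$ | $1$ | $2i-1$ | $(L+k)^2/2$ | $0$ |
| $\psi$ | $0$ | $1$ | $1$ | $(L+k)^2/2$ |

Set $S_e=A_eN$ for closing letters. For inner letters, set

$$
S_e=A_eY+P_{m_e}+\frac1{2\beta}\sum_{e'}\Gamma(e,e')P_{m'_{e'}} .
$$

Parts (a), (b) and (c) follow from the computations above. For (d), there are four cases.

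- If $e$ is idle or closing, then $p=\psi(e')$. This is $0$ for legal pairs and at least $1$ otherwise.
- If $e$ is inner and $e'=o$, then $p=\varphi(e)\ge1$.
- If $e$ is inner and $e'$ is closing, then $\langle S_e,S_{e'}\rangle=A_eA_{e'}$. So $p=0$ for the legal pair. Otherwise $A_e\neq A_{e'}$ and $p\ge(A_e-A_{e'})^2/2\ge1/2$.
- If both are inner, then $\langle S_e,S_{e'}\rangle=\Gamma(e,e')$. The pair $((k,i),(k,i+1))$ has $p=(2i-1)+1-2i=0$. The reversed pair has $p\ge(2i+1)-2i=1$. Every other pair has $p\ge\varphi(e)\ge1$. ∎

### 3.4 Storing a Vector in the Law of the Statistic

For $0\le j<H$, let $v_j=t^{3j}(1-t)(b-t)$, and put $v_j=0$ for all other $j$. Each $v_j$ occupies three consecutive states and annihilates $\mathbf 1$, $r$ and $u$. Since it has zero total mass, it disappears when pushed below $0$. Thus, for $0\le j<H$,

$$
v_j\bar T=v_jE_{1-h}=0,\qquad v_jE_{3m}=v_{j+m}. \tag{3.6}
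$$

For $\mathbf x\in\mathbb R^7$ and $a=0,1,2,3$, define

$$
[\mathbf x]_a=\sum_{j=0}^6x_jv_{aR+j},\qquad \mathcal V_a=\operatorname{span}\{v_j:j\ge aR+7\}.
$$

Note that $\mathcal V_3=\{0\}$, and that $[\mathbf x]_3$ is supported in $[y,h)$.

A block will lift the stored vector to the threshold in three steps and bring it down in the fourth, multiplying it by one Toeplitz factor. The two boundaries remove all unwanted terms. In the next lemma, a letter $e$ acts through $T_e=\bar T+K_e$, and $(k,0)$ means $o$.

**Lemma 3.3.** *For small rational $\eta$, one can compute from the instance rational kernels $K_e=\eta S_e+O(\eta^2)$, with $K_o=0$, having the following properties.*

*(a) For each letter $(k,i)$, there is a vector $\pi_{i-1}=\rho+\eta\xi_{(k,i-1)}+O(\eta^2)$ such that*

$$
\pi_{i-1}K_{(k,i)}u=\eta^2\big[\varphi(k,i-1)-\theta\varphi(k,i)\big]. \tag{3.7}
$$

*(b) Let $\|\mathbf x\|_\infty\le\eta^2$, and let $G$ be a sequence of letters that begins with block $k$. Then*

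$$
\Delta(\rho+[\mathbf x]_0,G)=c\,\Delta(\rho+[\mathbf x']_0,G^{(L)})+\mathbb 1_{\{k=0\}}\,\eta^2b\,x_0\,J(\delta_{h-1},G^{(1)}), \tag{3.8}
$$

*where $0<c\le1/2$ and $\|\mathbf x'\|_\infty\le\eta^2$. The vector $\mathbf x'$ is a positive multiple of $\mathbf xM_k$ if $k\ge1$, and of $\mathbf q$ if $k=0$.*

*Proof.* Fix $k$, and abbreviate the subscript $(k,i)$ to $i$. Let $\mathbf q_0=\mathbf q$, and let $\mathbf q_k=0$ for $k\ge1$. Define kernels $C_i$ as follows:

- $C_i=E_{3R}$ if $4\nmid i$;
- $C_{4j}=\sum_{|m|\le6}c_mE_{3m-y}$ for $1\le j\le\ell$, where $c_m$ is the entry of $M_{k,j}$ whose column index exceeds its row index by $m$;
- $C_L=0$.

If $k=0$, add $E_{h-1}$ to $C_1$. Starting from $\pi_0=\rho$, define successively

$$
K_i=\eta S_i+\eta^2C_i+F_i+\epsilon_i\bar T,\qquad \pi_i=\theta^{-1}\pi_{i-1}T_i .
$$

The kernel $F_i=O(\eta^2)$ is specified below. The scalar $\epsilon_i$ is then determined by the linear equation (3.7). Since $\rho S_iu=0$, we have $\epsilon_i=O(\eta^2)$. Since $\xi_{i-1}r=0$, induction gives $\pi_i=\rho+\eta\xi_i+O(\eta^2)$, which proves (a).

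*Choice of $F_i$.* The polynomial $\pi_i$ has constant term close to $\rho(0)>0$, so it has a bounded inverse modulo $t^h$. Hence every vector $\chi$ supported in $[z_0,h)$ equals $\pi_iF$ for a combination $F=O(\|\chi\|)$ of the $E_z$ with $z\ge z_0$.

For $i\le L-2$, let $F_i=0$. Choose $F_{L-1}$ as a combination of the $E_z$ with $z\ge y$ so that

$$
\pi_{L-2}(\eta S_{L-1}+\eta^2C_{L-1}+F_{L-1})=\eta^2[\mathbf q_k]_3\quad\text{on }[y,h).
$$

This kernel is $O(\eta^2)$, because $\rho S_{L-1}$ vanishes on $[y,h)$. On that interval, $\pi_{L-1}$ is now a multiple of $\rho$ plus $\theta^{-1}\eta^2[\mathbf q_k]_3$.

Next, $\eta\pi_{L-1}S_L=O(\eta^2)$, because $\rho S_L=0$. By Lemma 3.2(b), only $E_{-y}$ and $\bar T$ contribute to this vector at the states $1,\dots,20$. Hence

$$
\eta\pi_{L-1}S_L=c'\rho+(L+k)\theta^{-1}\eta^3[\mathbf q_k]_0+c''\delta_0+\chi,
$$

with $\chi$ supported in $[21,h)$. Evaluating at state $1$ gives $c'=O(\eta^2)$, and so $c''$ and $\chi$ are also $O(\eta^2)$. Choose $F_L$ so that $\pi_{L-1}F_L=-c''\delta_0-\chi$, using $E_{1-h}$ for the first term and the $E_z$ with $z\ge21$ for the second. We obtain the exact identity

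$$
\pi_L=\tilde c\,\rho+(L+k)\theta^{-2}\eta^3[\mathbf q_k]_0,\qquad \tilde c=\pi_L\mathbf 1=1+O(\eta^2). \tag{3.9}
$$

*Contribution of $\rho$.* After $i$ letters, $\rho$ has become $\theta^i\pi_i$. By (3.7), the first $L$ terms of (2.2) telescope to $\eta^2[\varphi(o)-\theta^L\varphi(k,L)]=0$. Thus

$$
\Delta(\rho,G)=\theta^L\Delta(\pi_L,G^{(L)}). \tag{3.10}
$$

*Contribution of $[\mathbf x]_0$.* Leave aside the extra term $E_{h-1}$ for the moment. By (3.6) and Lemma 3.2(a),(b),

$$
\begin{aligned}
([\mathbf x]_a+\mathcal V_a)\,T_{4j+a+1}&\subset\eta^2[\mathbf x]_{a+1}+\mathcal V_{a+1}, && a=0,1,2,\quad 0\le j\le \ell,\\
[\mathbf x]_3\,T_{4j}&\in\eta^2[\mathbf xM_{k,j}]_0+\mathcal V_0, && 1\le j\le\ell,\\
[\mathbf x]_3\,T_L&=\eta(L+k)[\mathbf x]_0 .
\end{aligned}
$$

Here we used that an inner $S_i$ raises the index of each $v_j$ by at least $R+7$. We also used that the upward jumps in $F_{L-1}$, $S_L$ and $F_L$ carry the stored terms past the threshold.

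Thus $[\mathbf x]_0$ stays in the span of the $v_j$, contributes no mass during the block, and ends as $(L+k)\eta^{2L-1}[\mathbf xM_k]_0$. When $k=0$, the extra term produces $\eta^2[\mathbf x]_0E_{h-1}=\eta^2b\,x_0\delta_{h-1}$ after the first letter. Therefore

$$
\Delta([\mathbf x]_0,G)=(L+k)\eta^{2L-1}\Delta([\mathbf xM_k]_0,G^{(L)})+\mathbb 1_{\{k=0\}}\,\eta^2b\,x_0\,J(\delta_{h-1},G^{(1)}).
$$

Adding (3.10) and using (3.9) gives (3.8), with $c=\theta^L\tilde c$ and

$$
\mathbf x'=c^{-1}(L+k)\big(\eta^{2L-1}\mathbf xM_k+\theta^{L-2}\eta^3\mathbf q_k\big)=O(\eta^3).
$$

Since $M_0=0$ and $\mathbf q_k=0$ for $k\ge1$, this vector has the stated form. ∎

For $e\ne o$, let $g_e$ be the mass function obtained from $K_e$ in Section 3.2, and let $g_o=\bar g$. The uncertainty class is

$$
\mathcal P=\operatorname{conv}\{g_e: e\text{ a letter}\}. \tag{3.11}
$$

## 4. Undecidability of Exact Robust Optimality

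We now state and prove the main result.

**Theorem 4.1.** *There are an absolute constant $m_0$ and arbitrarily large thresholds $h$ for which the following holds in the model of Section 2. An algorithm converts each PCP instance with five pairs into a finitely generated class $\mathcal P$ with $m_0$ generators, such that:*

1. *$\mathcal P$ satisfies the weak stochastic boundedness condition (1.2).*
2. *If only constant sequences $(g,g,\dots)$ with $g\in\mathcal P$ are allowed, then $\tau_c$ is exactly robust optimal, with delay $d$.*
3. *If the instance has no solution, then (P1), (P2) and (P3) all hold.*
4. *If the instance has a solution, then (P1), (P2) and (P3) all fail.*

*Consequently, with $f$, $\bar g$, $\alpha$ and $\tau_c$ fixed, each of (P1), (P2) and (P3) is an undecidable property of $\mathcal P$.*

*Proof.* Use the class (3.11), so that $m_0=6L+1$. Part 1 follows from (3.3).

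Consider a probability vector $\mu$ and a sequence of letters $G=(e_1,e_2,\dots)$. Put $s_n=\mu_n\mathbf 1$ and $\sigma_n=\mu_n/s_n$. We have $b^h\le r<1/2$ and

$$
\sigma_{n-1}T_{e_n}=(\sigma_{n-1}r)\rho+\eta\,\sigma_{n-1}S_{e_n}+O(\eta^2). \tag{4.1}
$$

It follows that $s_n\le(2/3)^n$, and that $\sigma_n=\rho+O(\eta)$ for $n\ge1$. In particular, (2.2) gives

$$
\Delta(\mu,G)=O(\eta). \tag{4.2}
$$

*Part 2.* Take $\mu=\delta_0$. Apply Lemma 3.2(c) to the first term of (2.2), and apply $\rho S_eu=0$ to the other terms. This gives constants $c_1,c_2>0$ with

$$
\Delta(\delta_0,G)\le-c_1\eta\,\mathbb 1_{\{e_1\ne o\}}+c_2\eta^2\sum_{n\ge1}(2/3)^n\,\mathbb 1_{\{e_n\ne o\}}. \tag{4.3}
$$

A constant sequence in $\mathcal P$ corresponds to drawing the letters i.i.d. Averaging (4.3) bounds its excess delay by $(-c_1\eta+2c_2\eta^2)\Pr(e_1\ne o)\le0$. Lemma 2.2 now gives Part 2.

*Part 3.* The key step is to show that, if $\|\mathbf x\|_\infty\le\eta^2$ and $G$ begins neither with $o$ nor with a complete block, then

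$$
\Delta(\rho+[\mathbf x]_0,G)<0. \tag{4.4}
$$

Put $e_0=o$ and $\mu=\rho+[\mathbf x]_0$, which is a probability vector equal to $\rho+O(\eta^2)$. Substituting $\sigma_{n-1}=\rho+O(\eta)$ into (4.1) gives, for all $n\geq 0$,

$$
\sigma_n=\rho+\eta\xi_{e_n}+O(\eta^2),\qquad s_{n+1}=(\theta+O(\eta))s_n .
$$

Suppose that $e_n=(k,i)$, and write $e^-=(k,i-1)$. Comparison with the vector in Lemma 3.3(a) gives

$$
\begin{aligned}
\sigma_{n-1}K_{e_n}u&=\eta^2\big[\varphi(e^-)-\theta\varphi(e_n)+\langle S_{e_{n-1}},S_{e_n}\rangle-\langle S_{e^-},S_{e_n}\rangle\big]+O(\eta^3)\\
&=\eta^2\big[\varphi(e_{n-1})-\theta\varphi(e_n)-p(e_{n-1},e_n)\big]+O(\eta^3).
\end{aligned}
$$

The second equality uses $p(e^-,e_n)=0$. The last expression is also valid for $e_n=o$, where both the left side and the bracket vanish.

Multiply by $s_{n-1}$ and sum over $n$. The terms involving $\varphi$ add up to $\eta^2\sum_{n\ge1}(s_n-\theta s_{n-1})\varphi(e_n)=O(\eta^3)$. Hence

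$$
\Delta(\mu,G)=-\eta^2\sum_{n\ge1}s_{n-1}\,p(e_{n-1},e_n)+O(\eta^3).
$$

All penalties are nonnegative, and by assumption some pair $(e_{n-1},e_n)$ with $n\le L$ is not legal. The right side is therefore at most $-\tfrac12(\theta/2)^L\eta^2+O(\eta^3)$. This proves (4.4).

Now suppose that the instance has no solution, and let $G$ be any sequence of letters. If $e_1\ne o$, then $\Delta(\delta_0,G)<0$ by (4.3). Otherwise $\Delta(\delta_0,G)=b\,\Delta(\rho,G^{(1)})$.

Starting from $\mathbf x=0$, remove idle letters and complete blocks from the front of $G^{(1)}$, one at a time. An idle letter turns $\rho+[\mathbf x]_0$ into $\theta\rho$ and contributes nothing to (2.2). A block acts as in (3.8). Every stored vector that arises is a nonnegative multiple of some $\mathbf qM_{k_1}\cdots M_{k_j}$. By (3.1), it has $x_0\le0$, so the last term of (3.8) is never positive.

If the removal stops, the remainder is negative by (4.4). If it never stops, the remainder tends to zero, because each removal contributes a factor of at most $1/2$ and (4.2) holds. In both cases $\Delta(\delta_0,G)\le0$. So (P3) holds, and Lemma 2.2 gives (P1) and (P2).

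*Part 4.* Let $k_1,\dots,k_j$ be a solution. Let $G$ consist of $o$, then the blocks $0,k_1,\dots,k_j,0$, and then $o$ forever. In repeated use of (3.8), the only nonzero contribution comes from the last block, where $x_0>0$. Hence

$$
d^*:=\sup_{G\in\mathcal G}J(\delta_0,G)>d .
$$

Thus (P3) fails, and (P2) fails by Lemma 2.2.

To disprove (P1), we construct a better rule $\tau^\varepsilon$. It runs the CUSUM recursion with two changes:

- when $X_n=x^*$, it stops with probability $\varepsilon$;
- when $W_n\ge h$, with probability $2\gamma f(x^*)\varepsilon$ it cancels the alarm and resets $W_n$ to $0$.

Its transition matrix under $g$ is

$$
T_g+\varepsilon\big[2\gamma f(x^*)(\mathbf 1-T_g\mathbf 1)-g(x^*)\mathbf 1\big]\delta_0 .
$$

Let $J^\varepsilon$ be the corresponding delay. Expanding the products gives, for a probability vector $\mu$,

$$
J^\varepsilon(\mu,G)=J(\mu,G)+\varepsilon\sum_{n\ge1}\big[2\gamma f(x^*)(s_{n-1}-s_n)-g_n(x^*)s_{n-1}\big]J(\delta_0,G^{(n)})+O(\varepsilon^2).
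$$

The remainder is uniform in $G$, because the row sums are bounded away from $1$. The same expansion with every $g_n=f$ gives $\mathsf E_\infty[\tau^\varepsilon]=\gamma+\varepsilon\gamma^2f(x^*)+O(\varepsilon^2)$. So $\tau^\varepsilon\in\mathrm D_\alpha$ for small $\varepsilon>0$.

The robust delay of $\tau^\varepsilon$ is at most the supremum of $J^\varepsilon(\delta_w,G)$ over states $w$ and sequences of letters $G$. By (4.2), $1\le J(\delta_w,G)\le2$. There are three cases.

- If $w\ge1$, then $J(\delta_w,G)\le u(1)+O(\eta)<d$.
- If $w=0$ and $e_1=e_2=o$, then $\Delta(\delta_0,G)=\theta\Delta(\delta_0,G^{(1)})$. So $J(\delta_0,G)\le d+\theta(d^*-d)<d^*$.
- If $w=0$ and one of $e_1,e_2$ is not idle, use $s_0=1$, $s_1=b+O(\eta)\ge1/3$ and (3.3). The coefficient of $\varepsilon$ is at most $4\gamma f(x^*)-\zeta/(3x^*)$, which is negative by (3.2).

These bounds are uniform in $G$. For small $\varepsilon>0$, the robust delay of $\tau^\varepsilon$ is therefore strictly below $d^*$, and (P1) fails.

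The final assertion follows from the undecidability of PCP with five pairs. ∎

**Corollary 4.2.** *Fix $h$ as in Theorem 4.1. The finitely generated classes for which $\tau_c$ is exactly robust optimal do not form a recursively enumerable set. Hence any sufficient condition for exact robust optimality that an algorithm can confirm, whenever the condition holds, misses at least one of these classes.*

*Proof.* The solvable PCP instances can be enumerated. An enumeration of the classes satisfying (P1) would also enumerate the unsolvable instances. Together, these would decide PCP. ∎

**Remark 1.** Randomized stopping is used only to disprove (P1) in Part 4. The statements about (P2) and (P3) hold with or without it.

## 5. Decidable Conditions for Robust Optimality

The model (1.1) lies between two others. In the first, the post-change density is constant. In the second, it may be chosen as a function of past observations. The saddle point property is decidable in both.

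**Theorem 5.1.** *Let $\mathcal P$ be a finitely generated class in the model of Section 2.*

1. *If only constant sequences are allowed, then (P3) is decidable.*
2. *If $g_n$ may depend on $X_1,\dots,X_{n-1}$, then (P3) holds if and only if*
$$
(T_gu)(w)\le(\bar Tu)(w)\qquad\text{for every generator } g \text{ and every state } w. \tag{5.1}
$$

*Proof.* For a constant sequence, the delay is $\delta_0(I-T_g)^{-1}\mathbf 1$, a rational function of the mixing weights. So (P3) is a first-order sentence over the real numbers, and such sentences are decidable (Tarski 1951).

For Part 2, the telescoping behind (2.2) shows that the delay from state $w$ equals

$$
u(w)+\mathsf E\sum_{n=1}^{\tau_c}\big((T_{g_n}-\bar T)u\big)(W_{n-1}).
$$

Thus (5.1) is sufficient. Suppose it fails at $(g,w)$. Use $g$ at time $2$ if $W_1=w$, and use $\bar g$ in every other situation. The event $W_1=w$ has probability $b\rho(w)>0$, so the delay exceeds $d$. ∎

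Stochastic boundedness implies (5.1), because $u$ is positive and decreasing. In turn, (5.1) is sufficient for exact robust optimality in the model (1.1). Corollary 4.2 shows that neither this condition nor any checkable weakening of it is also necessary there.

**Remark 2.** In the model (1.1), the worst-case delay of $\tau_c$ can be computed to any prescribed accuracy. One truncates the series for $J$ and maximizes over finitely many words. Theorem 4.1 therefore concerns exact optimality only, and the excess delay in a solvable instance may be extremely small.

## 6. Conclusion

We have shown that exact robust optimality of the CUSUM algorithm against non-stationary post-change laws has no effective characterization. This is so for one pair of geometric laws, one false alarm rate, and time-invariant classes with a fixed number of generators. For the classes we construct, the algorithm is always exactly robust optimal against i.i.d. alternatives, so the difficulty comes from non-stationarity.

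The construction uses many generators and a model whose nominal delay is below two. It does not address the Shiryaev algorithm, Gaussian or Poisson models, or optimality at all false alarm rates simultaneously.
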